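\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rev}{rev}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the eigenvalue classification for\\
generic rank-completing perturbations of\\
square singular matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hochstenbach, Mehl, and Plestenjak have shown that the eigenvalues of a generic
rank-completing perturbation $P+\tau UQV^*$ of a square singular complex matrix
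polynomial $P$ split into four groups that can be told apart by their
eigenvectors. They assume that the eigenvalues of $P$ are semisimple and that
$Q$ is regular with simple eigenvalues different from those of $P$. We give a
short proof of this theorem. It combines a factorization of the perturbed
polynomial with the fact that a determinant is linear in each row and column.
We only need that $Q$ is regular, has at most the degree of $P$, and shares no
finite or infinite eigenvalue with $P$. In particular, the semisimplicity
assumption is removed, and all partial multiplicities of $P$ are shown to be
preserved.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the eigenvalues of an $n\times n$ complex matrix polynomial
\begin{equation}\label{eq:P}
P(\lambda)=A_0+\lambda A_1+\cdots+\lambda^dA_d,\qquad A_d\ne0,\quad d\ge1,
\end{equation}
that is \emph{singular}, so that its \emph{normal rank}
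$r:=\max_{\mu\in\CC}\rank P(\mu)$ equals $n-k$ for some $k\ge1$. With
$P(\infty):=A_d$, the \emph{eigenvalues} of $P$ are the points
$\mu\in\CC\cup\{\infty\}$ where $\rank P(\mu)<r$.

One way to compute them is to pass to a \emph{rank-completing perturbation}
\begin{equation}\label{eq:pert}
\widetilde P(\lambda)=P(\lambda)+\tau\,U\,Q(\lambda)\,V^*,
\end{equation}
where $U,V\in\CC^{n\times k}$ are generic, $\tau\ne0$, and $Q$ is a $k\times k$
matrix polynomial of degree at most $d$ that is \emph{regular}, i.e.,
$\det Q\not\equiv0$. Hochstenbach, Mehl, and Plestenjak developed this method
for pencils in \cite{HMP1} and added variants based on projection and
augmentation in \cite{HMP2}. For the conditioning of the computed eigenvalues
see \cite{KP}, for sparse pencils \cite{MW}, and for a survey \cite{EKN}.

The polynomial case is treated in \cite{HMP}. Its main result
\cite[Thm.~3.2]{HMP} assumes that the eigenvalues of $P$ are semisimple and that
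those of $Q$ are simple and different from them. It states that $\widetilde P$
is generically regular, and it divides the eigenvalues of $\widetilde P$ into
four groups according to whether $V^*x$ and $U^*y$ vanish for the right and left
eigenvectors $x$ and $y$. The proof, the only one that we know of, constructs
eigenvectors group by group and then counts eigenvalues. A separate appendix is
needed to show that the so-called random eigenvalues are simple. Experiments
suggested that semisimplicity is not necessary \cite[Rem.~3.4]{HMP}.

In this paper we take a more direct route, which needs no assumption on the
multiplicities of the eigenvalues of $P$ or $Q$. The Smith form gives a
factorization $P=XDY$, and hence
\begin{equation}\label{eq:fact}
\widetilde P=\begin{bmatrix}X&U\end{bmatrix}
\begin{bmatrix}D&0\\0&\tau Q\end{bmatrix}
\begin{bmatrix}Y\\V^*\end{bmatrix}
\end{equation}
with three square factors. The random eigenvalues are the roots of the
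determinants of the outer factors. The product of these two determinants has
degree at most one in every entry of $U$ and $V^*$. A repeated factor would
therefore be independent of $U$ and $V^*$, and this is easily ruled out.

Several ingredients come from earlier work. The description of the random
eigenvalues through minimal bases and the reduction of their simplicity to a
discriminant are taken from \cite{HMP1,HMP}. The factorization $P=XDY$ is
classical; see \cite{DDV} for a study of such rank factorizations. De Ter\'an
and Dopico \cite{DD} used the Smith form to expand the determinant of a general
perturbation of $P$. Our formula \eqref{eq:det} is the lowest-order term of that
expansion, which for \eqref{eq:pert} is the only term. Restricting the factors
of a determinant through its degree in each entry is a standard device for
matrices with indeterminate entries; see, e.g., \cite{Murota,Ryser}. Our
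contribution is to show that these tools suffice for the whole theorem.

Section~\ref{sec:prelim} collects the standard facts that we use, and
Section~\ref{sec:main} contains the proof. We compare it to the proof from
\cite{HMP} in Section~\ref{sec:compare}, work out an example in
Section~\ref{sec:example}, and conclude in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

A square matrix polynomial is \emph{unimodular} if it has a nonzero constant
determinant, and thus a polynomial inverse. The following result can be found
in \cite[Ch.~VI]{Gantmacher}.

\begin{theorem}[Smith form]\label{thm:smith}
For every $n\times n$ matrix polynomial $P$ of normal rank $r$ there are
unimodular $E$ and $F$ with
\[
EPF=\begin{bmatrix}D&0\\0&0\end{bmatrix},\qquad D=\diag(p_1,\dots,p_r),
\]
where the $p_j$ are monic polynomials and $p_1\mid p_2\mid\cdots\mid p_r$. The
product $p_1\cdots p_j$ is the greatest common divisor of the $j\times j$ minors
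of $P$.
\end{theorem}

\begin{definition}
The \emph{partial multiplicities} of $P$ at $\mu\in\CC$ are the positive numbers
among the orders of vanishing of $p_1,\dots,p_r$ at $\mu$. The partial
multiplicities at $\infty$ are those of the \emph{reversal}
$\rev P(\lambda):=\lambda^dP(1/\lambda)$ at $0$. Their sum is the
\emph{algebraic multiplicity}. An eigenvalue is \emph{semisimple} if all its
partial multiplicities equal one, and \emph{simple} if their sum equals one.
\end{definition}

We apply these notions also to $Q$, $\widetilde P$, and the matrix polynomials
in Proposition~\ref{prop:variants}. For all of them the reversal is formed with
the exponent $d$, and the value at $\infty$ is the coefficient of $\lambda^d$.
Eigenvalues are counted with algebraic multiplicities. Since
$\det\rev Q(\lambda)=\lambda^{kd}\det Q(1/\lambda)$, a regular $Q$ has $kd$
eigenvalues, and likewise a regular $\widetilde P$ has $nd$. Right and left
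\emph{eigenvectors} of a regular $\widetilde P$ at $\mu$ are nonzero vectors $x$
and $y$ with $\widetilde P(\mu)x=0$ and $y^*\widetilde P(\mu)=0$.

\begin{remark}\label{rem:local}
The partial multiplicities at $\mu\in\CC$ do not change under left or right
multiplication by a square matrix polynomial $G$ with $\det G(\mu)\ne0$. Indeed,
by the Cauchy--Binet formula the $j\times j$ minors of $GP$ and of
$P=G^{-1}(GP)$ are linear combinations of each other, with rational coefficients
that have no pole at $\mu$. Their greatest common divisors therefore vanish to
the same order at $\mu$.
\end{remark}

\begin{definition}\label{def:min}
Among all bases of the kernel of $P$ over the field $\CC(\lambda)$ that consist
of polynomial vectors, choose one, $s_1,\dots,s_k$, with the least sum of
degrees. It is called a \emph{minimal basis}, and its degrees
$\eps_1,\dots,\eps_k$ are the \emph{right minimal indices} of $P$. We put
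$R=[s_1\ \cdots\ s_k]$ and write $R(\infty)$ for the matrix whose $j$th column
is the coefficient of $\lambda^{\eps_j}$ in $s_j$. In the same way, row vectors
in the left kernel define a $k\times n$ matrix polynomial $L$, the \emph{left
minimal indices} $\eta_1,\dots,\eta_k$, and $L(\infty)$. Thus $PR=0$ and $LP=0$.
We set
\[
M=\eps_1+\cdots+\eps_k,\qquad N=\eta_1+\cdots+\eta_k.
\]
\end{definition}

We need only the easy half of Forney's characterization of minimal bases
\cite{Forney}, and recall its proof.

\begin{lemma}\label{lem:forney}
The matrices $R(\mu)$ and $L(\mu)$ have rank $k$ for all
$\mu\in\CC\cup\{\infty\}$.
\end{lemma}

\begin{proof}
Suppose that $R(\mu)a=0$ with $a\ne0$. Among the indices with $a_j\ne0$, choose
$j$ such that $\eps_j$ is largest. Consider $(\lambda-\mu)^{-1}\sum_ia_is_i$ if
$\mu$ is finite, and $\sum_ia_i\lambda^{\eps_j-\eps_i}s_i$ if $\mu=\infty$. This
is a polynomial vector of degree less than $\eps_j$ that can replace $s_j$ in
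the basis, a contradiction. The proof for $L$ is the same.
\end{proof}

A subset of $\CC^m$ is \emph{generic} if it contains all points at which some
fixed nonzero polynomial does not vanish. For pairs $(U,V^*)$ the coordinates
are the $2nk$ entries of $U$ and $V^*$, which we denote by $z$.

Finally, we use two textbook facts on a polynomial $f\in\CC[z,\lambda]$ of
positive degree in $\lambda$; see \cite[Ch.~IV]{Lang}. First, since the field
$\CC(z)$ has characteristic zero, the discriminant of $f$ with respect to
$\lambda$ is zero if and only if $f$ has a repeated irreducible factor in
$\CC(z)[\lambda]$. Second, by Gauss's lemma such a factor $g$ can be scaled so
that $f=g^2h$ with $g,h\in\CC[z,\lambda]$.

\section{Main results}\label{sec:main}

We begin with two lemmas. The first identifies the determinants of the outer
factors in \eqref{eq:fact}, and the second describes their roots.

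\begin{lemma}\label{lem:fact}
Let $P$ be an $n\times n$ matrix polynomial of normal rank $r=n-k$, with $D$ as
in Theorem~\ref{thm:smith}. Let $R$ and $L$ be any matrix polynomials of sizes
$n\times k$ and $k\times n$ that satisfy $PR=0$ and $LP=0$ and have rank $k$ at
every point of $\CC$. Then there are matrix polynomials $X$ and $Y$ of sizes
$n\times r$ and $r\times n$, and constants $c_L,c_R\ne0$, such that $P=XDY$ and,
for all $U,V\in\CC^{n\times k}$,
\begin{equation}\label{eq:outer}
\det\begin{bmatrix}X&U\end{bmatrix}=c_L\det(LU),\qquad
\det\begin{bmatrix}Y\\V^*\end{bmatrix}=c_R\det(V^*R).
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ consist of the first $r$ columns of $E^{-1}$ and $Y$ of the first $r$
rows of $F^{-1}$. Then $P=XDY$, and $EPR=0$ gives $DYR=0$, so that $YR=0$. Hence
$F^{-1}R=\left[\begin{smallmatrix}0\\T\end{smallmatrix}\right]$ for a
$k\times k$ matrix polynomial $T$. As $R$ has rank $k$ everywhere, $\det T$ has
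no root and is a nonzero constant. If $F_1$ consists of the first $r$ columns of
$F$, then $[F_1\ \,R]=F\diag(I_r,T)$ is thus unimodular. Taking determinants in
\[
\begin{bmatrix}Y\\V^*\end{bmatrix}\begin{bmatrix}F_1&R\end{bmatrix}
=\begin{bmatrix}I_r&0\\V^*F_1&V^*R\end{bmatrix}
\]
proves the second identity in \eqref{eq:outer}. The first follows from the same
argument applied to $F^TP^TE^T=\diag(D,0)$ and $L^T$.
\end{proof}

\begin{lemma}\label{lem:simple}
Let $R$ and $L$ be as in Definition~\ref{def:min} and let $\Sigma\subset\CC$ be
finite. Then for all $(U,V^*)$ in a generic set, the polynomial
\begin{equation}\label{eq:f}
f(\lambda)=\det\big(V^*R(\lambda)\big)\cdot\det\big(L(\lambda)U\big)
\end{equation}
has degree $M+N$, and its roots are simple and lie outside $\Sigma$.
\end{lemma}

\begin{proof}
Regard the entries $z$ of $U$ and $V^*$ as indeterminates, so that
$f\in\CC[z,\lambda]$. By Lemma~\ref{lem:forney}, $R(\mu)$ has a left inverse and
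$L(\mu)$ has a right inverse. Substituting them for $V^*$ and $U$ shows that
\begin{equation}\label{eq:nonzero}
f_\mu:=\det\big(V^*R(\mu)\big)\det\big(L(\mu)U\big)\ne0\ \text{ in }\CC[z]
\qquad\text{for every }\mu\in\CC\cup\{\infty\}.
\end{equation}
The $j$th column of $V^*R$ has degree at most $\eps_j$ in $\lambda$, and the
$i$th row of $LU$ has degree at most $\eta_i$. Hence $f$ has degree $M+N$ in
$\lambda$, with leading coefficient $f_\infty$. Let $\Delta\in\CC[z]$ be its
discriminant with respect to $\lambda$, where $\Delta:=1$ if $M+N\le1$.

Suppose that $\Delta=0$. Then $f=g^2h$, where $g,h\in\CC[z,\lambda]$ and $g$ has
positive degree in $\lambda$. Each entry of $V^*$ occurs, linearly, in only one
row of $V^*R$, and each entry of $U$ occurs, linearly, in only one column of
$LU$. So $f$ has degree at most one in each of the variables $z$, and $g$ cannot
involve any of them. Thus $g\in\CC[\lambda]$, and $g$ has a root $\mu\in\CC$.
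This gives $f_\mu=0$, contrary to \eqref{eq:nonzero}.

Therefore $\Delta\,f_\infty\prod_{\mu\in\Sigma}f_\mu$ is a nonzero polynomial in
$z$, and the assertion holds wherever it does not vanish.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ as in \eqref{eq:P} have normal rank $n-k<n$, and let $R,L,M,N$ be as in
Definition~\ref{def:min}. Let $Q(\lambda)=B_0+\lambda B_1+\cdots+\lambda^dB_d$
be a regular $k\times k$ matrix polynomial that has no eigenvalue, finite or
infinite, in common with $P$. Then there is a generic set
$\Omega\subseteq\CC^{n\times k}\times\CC^{k\times n}$ with the following
property. For all $(U,V^*)\in\Omega$ and $\tau\in\CC\setminus\{0\}$, the matrix
polynomial $\widetilde P=P+\tau UQV^*$ is regular, and its $nd$ eigenvalues do
not depend on $\tau$ and form the four disjoint groups below. Here $x$ and $y$
are arbitrary right and left eigenvectors of $\widetilde P$ for the eigenvalue
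in question.
\begin{enumerate}
\item[\rm(a)] \emph{True eigenvalues:} the eigenvalues of $P$, with the same
partial multiplicities as in $P$. Their number is $(n-k)d-M-N$, and $V^*x=0$,
$U^*y=0$.
\item[\rm(b)] \emph{Right random eigenvalues:} the $M$ roots of $\det(V^*R)$.
They are simple, and $V^*x=0$, $U^*y\ne0$.
\item[\rm(c)] \emph{Left random eigenvalues:} the $N$ roots of $\det(LU)$.
They are simple, and $V^*x\ne0$, $U^*y=0$.
\item[\rm(d)] \emph{Prescribed eigenvalues:} the eigenvalues of $Q$, with the
same partial multiplicities as in $Q$. Their number is $kd$, and $V^*x\ne0$,
$U^*y\ne0$.
\end{enumerate}
\end{theorem}

\begin{remark}
We recover \cite[Thm.~3.2]{HMP} as the special case in which $\tau>0$, the
eigenvalues of $P$ are semisimple, and those of $Q$ are simple.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Sigma$ consist of the finite eigenvalues of $P$ and $Q$, let $\Omega$ be
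the generic set from Lemma~\ref{lem:simple}, and fix $(U,V^*)\in\Omega$ and
$\tau\ne0$. Since $f$ has degree $M+N$, its two factors have degrees $M$ and
$N$, and $V^*R(\infty)$ and $L(\infty)U$ are nonsingular. By
Lemma~\ref{lem:simple} and the assumption on $Q$, each
$\mu\in\CC\cup\{\infty\}$ therefore satisfies \emph{at most one} of the
following conditions, which define the four groups:
\[
\begin{array}{ll}
\text{(a)}\ \ \rank P(\mu)<n-k,\qquad&\text{(b)}\ \ V^*R(\mu)\text{ is singular},\\[1mm]
\text{(c)}\ \ L(\mu)U\text{ is singular},\qquad&\text{(d)}\ \ Q(\mu)\text{ is singular}.
\end{array}
\]

\emph{Finite eigenvalues.} Lemma~\ref{lem:fact} gives the factorization
\eqref{eq:fact}, and thus
\begin{equation}\label{eq:det}
\det\widetilde P=c_Lc_R\,\tau^k\cdot\det D\cdot\det(V^*R)\cdot\det(LU)\cdot\det Q.
\end{equation}
So $\widetilde P$ is regular, and its finite eigenvalues are exactly the finite
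points of the four groups. Those in (b) and (c) are simple roots of
\eqref{eq:det}. At a point of (a) or (d), both outer factors of \eqref{eq:fact}
and one diagonal block of the middle factor are nonsingular. By
Remark~\ref{rem:local}, the partial multiplicities of $\widetilde P$ at this
point are those of $\diag(D,I_k)$ or $\diag(I_r,Q)$, that is, those of $P$ or
$Q$, respectively.

\emph{The point $\infty$.} We have $\rev\widetilde P=\rev P+\tau U(\rev Q)V^*$.
The matrix polynomials
\[
\widehat R(\lambda)=R(1/\lambda)\diag(\lambda^{\eps_1},\dots,\lambda^{\eps_k}),
\qquad
\widehat L(\lambda)=\diag(\lambda^{\eta_1},\dots,\lambda^{\eta_k})\,L(1/\lambda)
\]
satisfy $(\rev P)\widehat R=0$ and $\widehat L\,(\rev P)=0$, and their values at
$0$ are $R(\infty)$ and $L(\infty)$. By Lemma~\ref{lem:forney} they have rank
$k$ at every point of $\CC$. Lemma~\ref{lem:fact}, applied to $\rev P$,
therefore factors $\rev\widetilde P$ as in \eqref{eq:fact}, with outer factors
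that are nonsingular at $0$. As above, $\infty$ is an eigenvalue of
$\widetilde P$ if and only if it is one of $P$ or $Q$, and then the partial
multiplicities agree.

We have now found all $nd$ eigenvalues, and none depends on $\tau$. Groups (b),
(c), and (d) contain $M$, $N$, and $kd$ of them, which leaves $(n-k)d-M-N$ for
group (a).

\emph{Eigenvectors.} Let $\mu\in\CC\cup\{\infty\}$ be an eigenvalue of
$\widetilde P$, and evaluate all matrix polynomials at $\mu$. Then $PR=0$ and
$LP=0$; for $\mu=\infty$, put $\lambda=0$ in the identities for $\widehat R$ and
$\widehat L$. The eigenvectors satisfy
\begin{equation}\label{eq:vec}
Px+\tau UQV^*x=0,\qquad y^*P+\tau y^*UQV^*=0.
\end{equation}
Multiplying the first equation by $L$ from the left and the second by $R$ from
the right, we obtain
\[
(LU)\,Q\,(V^*x)=0,\qquad (y^*U)\,Q\,(V^*R)=0.
\]
In cases (a) and (b) the matrices $LU$ and $Q$ are nonsingular, so $V^*x=0$. In
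cases (a) and (c) the matrices $Q$ and $V^*R$ are nonsingular, so $U^*y=0$.

Outside case (a) we have $\rank P=n-k$. By Lemma~\ref{lem:forney}, the columns
of $R$ then span the kernel of $P$, and the rows of $L$ span its left kernel. If
$V^*x=0$, then \eqref{eq:vec} gives $Px=0$. Hence $x=Ra$ with $a\ne0$ and
$V^*Ra=0$, which is case (b). Thus $V^*x\ne0$ in cases (c) and (d). Likewise, if
$U^*y=0$, then $y^*=b^*L$ with $b\ne0$ and $b^*LU=0$, which is case (c). Thus
$U^*y\ne0$ in cases (b) and (d).
\end{proof}

The same two lemmas give the eigenvalues of the projected and augmented problems
of \cite[Props.~3.5 and~3.7]{HMP}. Here too semisimplicity is not needed, and
regularity is a conclusion instead of a hypothesis.

\begin{proposition}\label{prop:variants}
Let $P$ and $(U,V^*)\in\Omega$ be as in Theorem~\ref{thm:main}. Let the columns
of $U_\perp$ and $V_\perp$ be bases of the kernels of $U^*$ and $V^*$, and let
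$Q_1,Q_2$ be regular $k\times k$ matrix polynomials of degree at most $d$. Then
\[
P_p=U_\perp^*PV_\perp\qquad\text{and}\qquad
P_a=\begin{bmatrix}P&UQ_1\\Q_2V^*&0\end{bmatrix}
\]
are regular. Counted with algebraic multiplicities, the eigenvalues of $P_p$ are
those in groups {\rm(a)}, {\rm(b)}, and {\rm(c)}. The eigenvalues of $P_a$ are
these together with the eigenvalues of $Q_1$ and $Q_2$, where the multiplicities
of coinciding values add up.
\end{proposition}

\begin{proof}
The polynomial $f$ in \eqref{eq:f} is nonzero, so $U$ and $V$ have rank $k$. The
matrix $[U_\perp\ \,U]^*[X\ \,U]$ is block triangular with diagonal blocks
$U_\perp^*X$ and $U^*U$. By \eqref{eq:outer}, $\det(U_\perp^*X)$ is thus a
nonzero constant multiple of $\det(LU)$. In the same way, $\det(YV_\perp)$ is a
nonzero constant multiple of $\det(V^*R)$. The factorizations
\[
P_p=(U_\perp^*X)\,D\,(YV_\perp),\qquad
P_a=\begin{bmatrix}X&U&0\\0&0&I_k\end{bmatrix}\diag(D,Q_1,Q_2)
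\begin{bmatrix}Y&0\\0&I_k\\V^*&0\end{bmatrix}
\]
now show that, up to nonzero constants, $\det P_p=f\det D$ and
$\det P_a=f\det D\det Q_1\det Q_2$. This proves regularity and the claims on
finite eigenvalues. The same formulas hold for the reversals, with $f$ replaced
by $\det(V^*\widehat R)\det(\widehat LU)$. This polynomial does not vanish at
$0$, which settles the point $\infty$.
\end{proof}

\section{Comparison to the earlier proof}\label{sec:compare}

No result of \cite{HMP1,HMP2,HMP} is used above. The proof of
Theorem~\ref{thm:main} is simpler than the one in \cite{HMP} in three places.
\begin{enumerate}
\item[1)] To show that the discriminant is nonzero, \cite[App.~A]{HMP}
constructs a matrix $V$ for which $\det(V^*R)$ has simple roots. This takes a
lemma on linear combinations of scalar polynomials, an induction on $k$ with
repeated small perturbations, and a further argument for the last column of $V$.
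The second paragraph of the proof of Lemma~\ref{lem:simple} replaces all of
this, and it also separates the right from the left random eigenvalues.
\item[2)] To show that $U^*y\ne0$ at a right random eigenvalue $\mu$,
\cite{HMP} determines the normal rank, minimal indices, and eigenvalues of
$P(\mu)+\tau UQ(\mu)V^*$ as a singular pencil in $\tau$. Here all eigenvector
relations are read off from \eqref{eq:vec}.
\item[3)] In \cite{HMP}, multiplicities are bounded from below by exhibiting
eigenvectors, and the index sum theorem shows that no eigenvalue is missing.
This is where semisimplicity enters. The factorization \eqref{eq:fact} gives the
multiplicities directly. The index sum theorem for $P$, which is the count in
(a), is obtained along the way.
\end{enumerate}

\section{An example}\label{sec:example}

One of the test problems in \cite{HMP} lies outside the scope of
\cite[Thm.~3.2]{HMP}, but is covered by Theorem~\ref{thm:main}.

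\begin{example}
The matrix polynomial in \cite[Ex.~6.5]{HMP} has $n=3$, $d=8$, and $k=1$, and it
can be written as
\[
P(\lambda)=XY=
\begin{bmatrix}\lambda&\lambda^4\\-1&-\lambda^3\\0&1\end{bmatrix}
\begin{bmatrix}\lambda&1&0\\\lambda^4&\lambda^3&1\end{bmatrix}.
\]
We have $D=I_2$, $R=[1\ \ {-\lambda}\ \ 0]^T$, and $L=[1\ \ \lambda\ \ 0]$, so
$M=N=1$. The only eigenvalue is $\infty$, with algebraic multiplicity $16-2=14$.
Since $\rank A_8=r-1$, there is a single partial multiplicity, and the
eigenvalue is not semisimple. For $U=[u_1\ u_2\ u_3]^T$, $V^*=[w_1\ w_2\ w_3]$,
and a scalar polynomial $Q$ of degree $8$, the factorization \eqref{eq:fact}
gives
\[
\det\widetilde P(\lambda)=-\tau\,(w_1-\lambda w_2)\,(u_1+\lambda u_2)\,Q(\lambda).
\]
Suppose that $\tau u_2w_2\ne0$ and that $w_1/w_2$ and $-u_1/u_2$ are different
from each other and from the roots of $Q$. Then these two numbers are the right
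and the left random eigenvalue. The other $22$ eigenvalues of $\widetilde P$ are
the eight roots of $Q$ and $\infty$, which keeps its partial multiplicity $14$.
\end{example}

\section{Conclusions}\label{sec:concl}

We have derived the eigenvalue classification for generic rank-completing
perturbations of a square singular matrix polynomial from the Smith form and a
degree argument. Provided that $Q$ is regular, has degree at most $d$, and
shares no eigenvalue with $P$, the true and prescribed eigenvalues keep their
partial multiplicities. This confirms the expectation in \cite[Rem.~3.4]{HMP}
that the classification holds for eigenvalues that are not semisimple.

\end{document}
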